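# No-gap second-order conditions in $L^2$ for the optimal control of planar shear-thickening flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study velocity tracking by an unconstrained distributed control for unsteady non-Newtonian flow in a bounded planar $C^2$ domain with no-slip boundary. The stress has a non-degenerate radial $C^3$ potential with any growth exponent $p\in[2,\infty)$. The initial velocity is sufficiently regular, for instance in $H^r$ with $r>2$. For controls and desired states that are only square integrable, we prove that every local minimizer has a bounded strain rate and satisfies necessary conditions of first and second order. Quadratic growth in $L^2$ is shown to be equivalent to stationarity together with strict positivity of the second variation. In three dimensions, for $p\ge 11/5$, this equivalence is obtained under the assumption that the state and the adjoint state have bounded gradients.

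**Key words.** Optimal control, non-Newtonian fluids, second-order optimality conditions, quadratic growth, two-norm discrepancy.

**Mathematics Subject Classification:** Primary 49K20, Secondary 76D55, 76A05

## 1 Introduction

Let $\Omega\subset\mathbb R^2$ be a bounded domain with $C^2$ boundary $\Gamma$, and let $Q=\Omega\times(0,T)$. Given $u_d\in L^2(Q)$, $\gamma>0$ and a Hilbert space $F\hookrightarrow L^2(Q)$ of controls, we minimize
$$J(u,f)=\frac12\int_Q|u-u_d|^2\,dx\,dt+\frac\gamma2\|f\|_F^2 \tag{1.1}$$
subject to
$$\begin{aligned}u_t-\operatorname{div}\sigma(Du)+(u\cdot\nabla)u+\nabla\pi&=f,\qquad \operatorname{div}u=0&&\text{in }Q,\\ u|_{\Gamma\times(0,T)}&=0,\qquad u(0)=u_0.\end{aligned} \tag{1.2}$$
Here $Du$ is the symmetric gradient, and the stress $\sigma$ grows like $|Du|^{p-1}$.

Wachsmuth and Roubíček [26] proved that optimal controls exist for $F=L^2(Q)$ and all $p\ge2$. Their first-order necessary and second-order sufficient conditions [26, Theorems 3.9 and 4.5] require much more. The exponent must satisfy $p<4$, the cost must penalize more than one time derivative of the control, and $u_0$ must be the final value of an unforced flow. For sufficiency they also assume $\sigma\in C^3$ and $u_d\in L^q(Q)$ with $q>4$.

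Arada [1] later derived necessary conditions for unsteady shear-thickening flow by approximation, which circumvents the missing differentiability of the control-to-state mapping. Steady flow is treated by Slawig [22]. The shape sensitivity analysis of Sokołowski and Stebel [23] retains the restriction $p<4$. Second-order conditions are available for the Navier–Stokes equations [25], for semilinear parabolic equations [8], and for quasilinear equations whose coefficient depends on the state but not on its gradient, see e.g. [9]. We know of no such conditions for (1.1)–(1.2) with nonlinear $\sigma$ and $F=L^2(Q)$, for any $p$.

Our main result, Theorem 4.2, contains the two theorems of [26] and improves them as follows.

- It covers $F=L^2(Q)$. The cost, the neighborhood and the quadratic growth are then all measured in $L^2(Q)$.
- It holds for every $p\in[2,\infty)$, for $\sigma\in C^2$ and for $u_d\in L^2(Q)$, with no smallness assumption.
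- The second-order condition is necessary as well as sufficient for quadratic growth. The regularity of local minimizers is part of the conclusion.
- The growth extends to all controls whose *states* are $L^2$-close to the optimal state.

The obstacle is that forces in $L^2(Q)$ need not produce bounded strain rates, even for the Stokes system. So the Taylor expansion of [26] cannot be carried out on an $L^2$-neighborhood. We first show that minimizers are nevertheless regular. The adjoint equation bounds the time derivative of the control in the dual of a weighted energy space, and this is the energy space of the time-differentiated state equation. We then prove that, at a regular control, the linearization error of the stress is $O(\|h\|_{L^2(Q)}^2)$ in $L^2(Q)$, however rough the perturbation $h$ is. The energy regularity of the adjoint state then suffices for a second-order expansion.

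The auxiliary gradient bound follows the scheme of Nečas and Šverák [21], developed for fluids in [16, 18]: one improves the integrability of $u_t$ and then treats the equation as a stationary one. Kaplický [16] reached $p<4$ for no-slip conditions, and Tichý [24] reached all $p\ge2$ for perfect slip. For stationary boundary estimates see [3, 17]. We need versions for the coupled optimality system and for differences of states, so we include proofs.

Section 2 treats the stationary system and the state equation. Section 3 proves the regularity of minimizers and the first-order conditions (Theorem 3.6). Second-order conditions follow in Section 4. Section 5 compares the hypotheses with those of [26] and discusses three dimensions.

## 2 Notation and preliminary results

We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, $\|\cdot\|=\|\cdot\|_2$, and $\|\cdot\|_Q$, $(\cdot,\cdot)_Q$ for the norm and inner product of $L^2(Q)$. We abbreviate $L^q(0,T;E)$ by $L^q(E)$ and sum over repeated indices. Let $V=\{v\in H_0^1(\Omega)^2:\operatorname{div}v=0\}$ with norm $\|Dv\|$. Let $H$ be its closure in $L^2$ and $P$ the orthogonal projection onto $H$. Put
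$$\mathcal W=L^2(V)\cap H^1(V'),\qquad Y=L^2(V\cap H^2)\cap H^1(H),\qquad \mathcal R^s=L^2(H^s)\cap H^1(L^2).$$
Ladyzhenskaya's inequality $\|\psi\|_4^2\le c\|\psi\|\|\psi\|_{H^1}$ gives $\mathcal W\hookrightarrow L^4(Q)$ and $Y\hookrightarrow C([0,T];V)\cap L^4(W^{1,4})$. The embeddings of $Y$ into $L^2(V)$ and $L^4(W^{1,3})$ are compact. For the $H^2$ and $W^{1,q}$ estimates of the linear Stokes system and for Bogovskiĭ's right inverse of the divergence we refer to [14].

The following assumptions are in force in Sections 2–4.

**Assumption 1.** *We have $\sigma=W'$, where $W(D)=\varphi(|D|)$ is of class $C^3$ on $\mathbb R^{2\times2}_{\rm sym}$ and $W(0)=0$. For some $p\in[2,\infty)$ and $C_1,C_2>0$,*
$$C_1(1+|D|)^{p-2}|E|^2\le\sigma'(D)E:E\le C_2(1+|D|)^{p-2}|E|^2\qquad\forall D,E\in\mathbb R^{2\times2}_{\rm sym}.$$

**Assumption 2.** *We have $u_0\in V\cap W^{1,\infty}(\Omega)$, and there are $s>0$ and $g_0\in H^s(\Omega)$ with $-\operatorname{div}\sigma(Du_0)+(u_0\cdot\nabla)u_0=g_0$ in $V'$.*

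**Assumption 3.** *Either $F=L^2(Q)$ with its usual norm, or $F$ is a Hilbert space continuously embedded in $\mathcal R^s$ for some $s>0$.*

Every $u_0\in V\cap H^r(\Omega)$ with $r>2$ satisfies Assumption 2. We may use the same $s\in(0,\frac12)$ in Assumptions 2 and 3.

For $1\le N\le\infty$ define $\varphi_N$ by $\varphi_N(0)=\varphi_N'(0)=0$ and $\varphi_N''(t)=\varphi''(\min\{t,N\})$. With $a=(p-2)/2$, set
$$W_N(D)=\varphi_N(|D|),\quad\sigma_N=W_N',\quad\theta_N(t)=(1+\min\{t,N\})^a,\quad G_N(D)=\theta_N(|D|)D.$$
Then $\sigma_N(D)=\sigma(D)$ for $|D|\le N$. For finite $N$, the derivative $\sigma_N'$ is bounded and continuous. *Constants denoted by $c$ never depend on $N$.*

The eigenvalues of $\sigma_N'(D)$ are $\varphi_N''(|D|)$ and $\varphi_N'(|D|)/|D|$. Hence, uniformly in $N$,
$$\sigma_N'(D)E:E\simeq\theta_N(|D|)^2|E|^2,\qquad W_N(D)\simeq\sigma_N(D):D\simeq|G_N(D)|^2. \tag{2.1}$$
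From $0\le t\theta_N'(t)\le a\theta_N(t)$ we obtain, for $0<\varepsilon\le1$ and any directional derivative $\partial$ of a matrix field $D$,
$$\theta_N(t)\le\varepsilon^{-a}\theta_N(\varepsilon t),\qquad\theta_N(|D|)|\partial D|\le|\partial G_N(D)|\le(1+a)\theta_N(|D|)|\partial D|. \tag{2.2}$$
Korn's inequality $\int\varphi_N(|\nabla v|)\le c\int\varphi_N(|Dv|)$ holds for functions with zero trace, with a constant controlled by the $\Delta_2$-constants of $\varphi_N$ and its conjugate [12]. These are uniform in $N$, so
$$\|\theta_N(|Dv|)\nabla v\|\le c\|G_N(Dv)\|\qquad\forall v\in V. \tag{2.3}$$
We also use the pointwise bound $|\nabla^2v|\le c|\nabla Dv|$.

### 2.1 The stationary system

In this subsection $N<\infty$. Let $d$ be the distance to $\Gamma$. Choose $d_0$ such that $d$ is $C^2$ on the collar $\{d\le d_0\}$, and such that $d$ and the arclength $\varsigma$ of the nearest boundary point form $C^1$ coordinates there. Let $\nu=\chi(d)\nabla d$, where $\chi$ is smooth, equals $1$ on $[0,d_0/4]$, and vanishes beyond $d_0/2$. The field $X=\nu^\perp$ is Lipschitz and tangent to $\Gamma$. We write $\partial_X=X\cdot\nabla$.

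**Lemma 2.1.** *Let $\eta>0$, $v\in V\cap H^2$ and $\theta=\theta_N(|Dv|)$. There is a matrix field $Z$ with $Z-\nabla v\in H^1_0$ and*
$$\|\theta\nabla Z\|\le\eta\|\theta\nabla Dv\|+c_\eta\big(\|\theta\partial_XDv\|+\|\theta Dv\|\big).$$

*Proof.* Let $\varepsilon,\lambda\in(0,\frac14)$. On the collar define
$$\hat D(\varsigma,d)=Dv(\varsigma,\lambda d),\quad\hat G=G_N(\hat D),\quad\zeta=\max\{|\hat D|,\varepsilon|Dv|\},\quad\tilde D=\hat G/\theta_N(\zeta).$$
Put $Z=2(\tilde D\nu)\otimes\nu$, extended by zero. On $\Gamma$ we have $\tilde D=Dv$. There we also have $\nabla v=\partial_\nu v\otimes\nu$ and $\partial_\nu v\cdot\nu=0$, so $2(Dv)\nu=\partial_\nu v$. Thus $Z=\nabla v$ on $\Gamma$.

A change of variables and (2.2) give, with the left-hand norm taken over the collar,
$$\|\hat G\|_{H^1}\le c\lambda^{1/2}\|\theta\nabla Dv\|+c\lambda^{-1/2}\big(\|\theta\partial_XDv\|+\|\theta Dv\|\big).$$
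Since $|\hat D|\le\zeta$ and $|\nabla\zeta|\le|\nabla\hat D|+\varepsilon|\nabla Dv|$,
$$|\nabla\tilde D|\le\frac{|\nabla\hat G|}{\theta_N(\zeta)}+a\frac{\theta_N(|\hat D|)}{\theta_N(\zeta)}|\nabla\zeta|\le(1+a)\frac{|\nabla\hat G|}{\theta_N(\zeta)}+a\varepsilon|\nabla Dv|.$$
Moreover $\theta\le\varepsilon^{-a}\theta_N(\zeta)$ by (2.2). Therefore
$$\|\theta\nabla Z\|\le c\varepsilon\|\theta\nabla Dv\|+c\varepsilon^{-a}\|\hat G\|_{H^1}.$$
Choose first $\varepsilon$ and then $\lambda$ small. $\square$

Let $v\in V\cap H^2$ and $\pi\in H^1$, and let $\tau\in H^1$ be a symmetric matrix field. Put $\mathsf T=\tau-\pi\mathbb I$ and $g=-\operatorname{div}\mathsf T$. Then $|\nabla\mathsf T|\le c(|g|+|\nabla\tau|)$ pointwise. Two integrations by parts and density show that
$$\int_\Omega\partial_k\mathsf T_{ij}\,\partial_jU_{ik}=-\int_\Omega g_i\,\partial_kU_{ik}\qquad\forall U\in H_0^1(\Omega)^{2\times2}. \tag{2.4}$$
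We insert $U_{ik}=X_k\partial_Xv_i$ and $U_{ik}=\partial_kv_i-Z_{ik}$. The pressure drops out of the leading terms because $\operatorname{div}v=0$, and we get
$$\int_\Omega\partial_X\tau:\partial_XDv\le c\int_\Omega|g||\nabla Dv|+(|g|+|\nabla\tau|)|\nabla v|, \tag{2.5}$$
$$\int_\Omega\partial_k\tau:\partial_kDv\le c\int_\Omega|g||\nabla Dv|+(|g|+|\nabla\tau|)|\nabla Z|. \tag{2.6}$$

**Lemma 2.2.** *Let $v,\pi,\tau,g$ be as above and $\theta=\theta_N(|Dv|)$. Suppose that $\partial_k\tau=A\,\partial_kDv+r_k$ for $k=1,2$, where $A$ is symmetric and $C_0^{-1}\theta^2\le A\le C_0\theta^2$. Then, with $c=c(\Omega,p,C_0)$,*
$$\|v\|_{H^2}+\|G_N(Dv)\|_{H^1}\le c\big(\|g\|+\|r/\theta\|+\|G_N(Dv)\|\big).$$

*Proof.* Let $K$ be the sum in parentheses, $I=\|\theta\nabla Dv\|$ and $I_X=\|\theta\partial_XDv\|$. We have $\theta\ge1$ and $\|\nabla\tau/\theta\|\le c(I+K)$. So (2.5) and (2.3) give $I_X^2\le cK(I+K)$. Likewise (2.6) and Lemma 2.1 give
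$$I^2\le c(I+K)\big(\eta I+c_\eta(I_X+K)\big).$$
For small $\eta$, Young's inequality yields $I\le cK$. The claim follows from (2.2). $\square$

The next proof uses iteration arguments of the kind found in Koshelev [19] and Gröger [15]. See also [17].

**Lemma 2.3.** *Let $g\in L^2(\Omega)$, and let $v\in V$ solve $-\operatorname{div}\sigma_N(Dv)+\nabla\pi=g$ weakly. Then $v\in H^2$, $\pi\in H^1$, and*
$$\|v\|_{H^2}+\|G_N(Dv)\|_{H^1}\le c\|g\|. \tag{2.7}$$
*There is $c_0\in(0,1]$ such that, if $\theta_N(|Dv|)^2\le\Lambda$ and $2\le q\le2+c_0/\Lambda$, then*
$$\|v\|_{W^{2,q}}\le c\Lambda^2\|g\|_q. \tag{2.8}$$

*Proof. Step 1: $H^2$ regularity.* For large $\kappa$, the map $\Theta(D)=D-\sigma_N(D)/\kappa$ has a Lipschitz constant $\mu<1$. Let $v^0=0$, and define $v^{n+1}\in V\cap H^2$ by the linear Stokes system
$$-\operatorname{div}\big(Dv^{n+1}-\Theta(Dv^n)\big)+\nabla\pi^{n+1}=g/\kappa.$$
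Then $v^n\to v$ in $V$. Let $I$ and $I_X$ be the maxima of $\|\nabla Dv^n\|$ and $\|\partial_XDv^n\|$ over $n\le n_0$. Apply (2.5) and (2.6) with $\tau=Dv^{n+1}-\Theta(Dv^n)$, and use Lemma 2.1 with $a=0$. This gives
$$(1-\mu)I_X^2\le C(1+I),\qquad(1-\mu)I^2\le C(1+I)\big(\eta I+C_\eta(1+I_X)\big),$$
with constants independent of $n_0$. Hence $(v^n)$ is bounded in $H^2$, so $v\in H^2$ and $\pi\in H^1$. Testing with $v$ gives $\|G_N(Dv)\|\le c\|g\|$. Now (2.7) follows from Lemma 2.2.

*Step 2: tangential derivatives in $L^q$.* Let $A=\sigma_N'(Dv)$ and $q\in[2,4]$. Let $\tilde X$ be either of the fields $X$ and $(d,0)$, and put $\xi=\partial_{\tilde X}v\in H_0^1$. Taking $U_{ik}=\tilde X_k\phi_i$ in (2.4) and using (2.7), we find
$$\Big|\int_\Omega AD\xi:D\phi-\partial_{\tilde X}\pi\operatorname{div}\phi\Big|\le c\Lambda\|g\|_q\|\nabla\phi\|_{q'}\qquad\forall\phi\in H_0^1. \tag{2.9}$$
Since $|\operatorname{div}\xi|\le c|\nabla v|$, Bogovskiĭ's operator provides $\xi_0\in V$ with $\|\xi-\xi_0\|_{W^{1,4}}\le c\|g\|$.

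Let $\Pi$ be the orthogonal projection of the symmetric $L^2$ fields onto $\{D\phi:\phi\in V\}$. By (2.9), Korn's inequality and the Hahn–Banach theorem, $\Pi(AD\xi_0)=\Pi E$ for some $E$ with $\|E\|_q\le c\Lambda\|g\|_q$. Equivalently,
$$D\xi_0=\Pi\big((\mathbb I-A/\kappa)D\xi_0+E/\kappa\big).$$
For a suitable $\kappa\simeq\Lambda$, the operator norm of $\mathbb I-A/\kappa$ is at most $1-1/(c\Lambda)$. The Stokes estimate shows that $\Pi$ is bounded on $L^4$. By interpolation, its norm on $L^q$ is at most $1+c(q-2)$.

If $c_0$ is small, the last equation is therefore a fixed point equation for a contraction in both $L^2$ and $L^q$, with constant $1-1/(2c\Lambda)$. We conclude that $\|\nabla\xi\|_q\le c\Lambda\|g\|_q$. The mean of $\partial_{\tilde X}\pi$ is bounded by $c\Lambda\|g\|$. Hence (2.9) and Bogovskiĭ's operator give $\|\partial_{\tilde X}\pi\|_q\le c\Lambda^2\|g\|_q$.

*Step 3: the remaining derivative.* At each point, one of the two fields satisfies $|\tilde X|\ge1/c$. Freeze $e=\tilde X/|\tilde X|$ and $n=e^\perp$ at that point. As $\operatorname{div}v=0$, all second derivatives of $v$ in this frame are bounded by $|\partial_e\nabla v|$, except $\omega=e\cdot\partial_n^2v$. With $E_0=\frac12(e\otimes n+n\otimes e)$, the $e$-component of the equation reads
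$$\omega\,AE_0:E_0=\partial_e\pi-g\cdot e+O(\Lambda|\partial_e\nabla v|).$$
Since $AE_0:E_0\ge1/c$, Step 2 yields (2.8). $\square$

### 2.2 The state equation

Let $S_N(f)$ be the weak solution of (1.2) with $\sigma_N$ in place of $\sigma$, and put $S=S_\infty$. Weak solutions of finite energy are unique, by monotonicity and Ladyzhenskaya's inequality [20].

**Lemma 2.4.** *For $f\in L^2(Q)$ and $1\le N\le\infty$, the solution $S_N(f)$ exists and belongs to $Y$. Its norm is bounded uniformly in $N$ for $f$ in bounded sets. If $f_n\rightharpoonup f$ in $L^2(Q)$, and either $N_n\equiv N$ or $N_n\to N=\infty$, then $S_{N_n}(f_n)\rightharpoonup S_N(f)$ in $Y$.*

*Proof.* Let $N<\infty$. Without convection, the equation is the gradient flow of $\int W_N(Du)$ in $H$. For a right-hand side in $L^2(Q)$, its solution lies in $H^1(H)$ by [5, Theorem 3.6], and hence in $Y$ by (2.7). Taking the right-hand side $f-\lambda(\tilde u\cdot\nabla)\tilde u$ with $\lambda\in[0,1]$ defines a compact homotopy $\tilde u\mapsto u$ on $L^4(W^{1,3})$. It is constant for $\lambda=0$.

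Its fixed points are bounded in $L^\infty(H)\cap L^2(V)$ by the energy equality. We test with $u_t$ and use (2.7) and $\|(u\cdot\nabla)u\|^2\le c\|u\|\|u\|_V^2\|u\|_{H^2}$. This gives
$$\frac1c\big(\|u_t\|^2+\|u\|_{H^2}^2\big)+\frac d{dt}\int_\Omega W_N(Du)\le c\|f\|^2+c\|u\|^2\|u\|_V^2\int_\Omega W_N(Du).$$
Gronwall's lemma bounds $u$ in $Y$ and $G_N(Du)$ in $L^\infty(L^2)$. The Leray–Schauder theorem gives existence.

Along a sequence as in the statement, a subsequence of the gradients converges almost everywhere. The stresses are bounded in $L^{p'}(Q)$ because $|\sigma_N(D)|^{p'}\le c(1+|G_N(D)|^2)$. We can therefore pass to the limit in the equation. This proves the assertions for $N=\infty$ and, by uniqueness, the convergence. $\square$

In particular, the reduced functional $j(f)=J(S(f),f)$ attains its minimum on $F$.

## 3 First-order necessary optimality conditions

### 3.1 Linearized equations and bounded gradients

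Let $u=S_N(f)$, and suppose that $N<\infty$ or $Du\in L^\infty(Q)$. Then $A=\sigma_N'(Du)$ is bounded. Define operators from $V$ to $V'$ by
$$Bz=(u\cdot\nabla)z+(z\cdot\nabla)u,\qquad Lz=-\operatorname{div}(ADz)+Bz.$$
We have
$$\|Bz\|_{V'}+\|B^*z\|_{V'}\le c\|u\|_V\|z\|_4. \tag{3.1}$$
Hence, for $h,k\in L^2(V')$, the linearized and adjoint equations
$$z_t+Lz=h,\qquad z(0)=0, \tag{3.2}$$
$$-w_t+L^*w=k,\qquad w(T)=0 \tag{3.3}$$
have unique solutions in $\mathcal W$, which depend continuously on $h$ and $k$. They satisfy $\int_0^T\langle k,z\rangle\,dt=\int_0^T\langle h,w\rangle\,dt$.

If $\bar u=S(\bar f)$ has $D\bar u\in L^\infty(Q)$, we write $z_h$ for the solution of (3.2) at $\bar u$. The *adjoint state* $\bar w$ is the solution of (3.3) at $\bar u$ with $k=\bar u-u_d$.

**Definition.** A control $\bar f\in L^2(Q)$ is *regular* if $\bar u_t\in L^2(V)$ and $\bar u\in L^\infty(W^{2,q})$ for some $q>2$. A control $\bar f\in F$ is *stationary* if $D\bar u\in L^\infty(Q)$ and
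$$(\bar w,h)_Q+\gamma(\bar f,h)_F=0\qquad\forall h\in F. \tag{3.4}$$

Let $\mathcal A_0=-\operatorname{div}D:V\to V'$ be the Stokes operator. For $0<\delta\le1$, let $H_\delta=[H,V]_\delta$ be the domain of $\mathcal A_0^{\delta/2}$ in $H$, and define $q(\delta)$ by $1/q(\delta)=1/2-\delta/4$. Interpolation gives $H_\delta\hookrightarrow L^{q(\delta)}(\Omega)$, uniformly in $\delta$. For $\delta<\frac12$ one has $H_\delta=H\cap H^\delta(\Omega)$ [13], so $P$ maps $H^\delta(\Omega)$ boundedly into $H_\delta$.

**Lemma 3.1.** *Let $\Lambda\ge1$, and let $A$ be measurable and symmetric with $C_0^{-1}\le A\le C_0\Lambda$ on $Q$. Let $z\in\mathcal W$ satisfy $z_t-\operatorname{div}(ADz)=\ell+k$ in $V'$. There are $c_1\in(0,1]$ and $c$, depending only on $C_0,\Omega,T$, such that for $0<\delta\le c_1/\Lambda$ and $q=q(\delta)$,*
$$\|z\|_{L^q(V)}+\|z\|_{C([0,T];H_{\delta/4})}\le c\delta^{-4}\big(\|z(0)\|_{H_\delta}+\|\ell\|_{L^q(V')}+\|k\|_Q\big).$$

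*Proof.* Let $K$ be the sum in parentheses and $\mathcal A=-\operatorname{div}(AD\,\cdot)$. Solve $z^0_t+\mathcal A_0z^0=Pk$ with $z^0(0)=z(0)$. The contribution of $k$ is bounded in $C([0,T];V)$, and $\|e^{-t\mathcal A_0}\|_{H_\delta\to V}\le t^{(\delta-1)/2}$. Thus $\|z^0\|_{L^q(V)}\le cK/\delta$ and $\|z^0\|_{C([0,T];H_\delta)}\le cK$.

With $\kappa=C_0\Lambda$, the difference $z^1=z-z^0$ satisfies
$$z^1=(\partial_t+\kappa\mathcal A_0)^{-1}\big((\kappa\mathcal A_0-\mathcal A)z^1+\ell+(\mathcal A_0-\mathcal A)z^0\big),$$
where the inverse is taken with zero initial value. The operator $\kappa(\partial_t+\kappa\mathcal A_0)^{-1}$ has norm at most $1$ from $L^2(V')$ to $L^2(V)$. It is bounded from $L^4(V')$ to $L^4(V)$ independently of $\kappa$, by maximal regularity on the half-line in Hilbert spaces [11] and scaling in time. Its norm for the exponent $q$ is therefore at most $1+c\delta$.

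Also $\|\mathcal A_0-\mathcal A/\kappa\|_{V\to V'}\le1-1/(C_0^2\Lambda)$. For small $c_1$ we thus have a contraction in both $L^2(V)$ and $L^q(V)$, with constant $1-1/(2C_0^2\Lambda)$. It follows that
$$\|z^1\|_{L^q(V)}\le c\Lambda K/\delta,\qquad\|z^1_t+\mathcal A_0z^1\|_{L^q(V')}\le c\Lambda^2K/\delta.$$
Finally $\|e^{-t\mathcal A_0}\|_{V'\to H_{\delta/4}}\le t^{-1/2-\delta/8}$, and the $L^{q'}(0,T)$ norm of this function is at most $c/\delta$. Duhamel's formula and $\Lambda\le1/\delta$ finish the proof. $\square$

The next estimate allows the force to contain a multiple of an adjoint state.

**Proposition 3.2.** *For every $M>0$ there are $q>2$ and $c>0$ with the following property. Let $\max\{1,\|Du_0\|_\infty\}\le N<\infty$, let $u=S_N(f)$, and let $w$ solve (3.3) at $u$. Suppose that*
$$f=f_0-\beta w,\qquad\|f\|_Q+\|k\|_Q+\|f_0\|_{\mathcal R^s}+|\beta|\le M.$$
*Then $\|u\|_{L^\infty(W^{2,q})}+\|u_t\|_{L^2(V)}\le c$.*

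*Proof.* Put $\theta=\theta_N(|Du|)$, $m=\|Du\|_{L^\infty(Q)}\in[0,\infty]$ and $\Lambda=\theta_N(m)^2<\infty$. The constants below do not depend on $m$ or $\Lambda$.

*Step 1: bounds independent of $\Lambda$.* Lemma 2.4 bounds $u$ in $L^\infty(V)$. Testing (3.3) with $w$ and using (3.1), we obtain $\|w\|_{L^\infty(H)}+\|\theta Dw\|_Q\le c$. The adjoint equation then gives
$$|\langle w_t,\phi\rangle|\le c\big(\|\theta Dw\|+\|k\|\big)\|\theta D\phi\|\qquad\forall\phi\in V. \tag{3.5}$$

We next justify differentiation in time. We have $f\in C([0,T];L^2)\cap H^1(V')$. Comparison with the steady solution $u_0$, whose force is $g_0$, gives $\|u(t)-u_0\|=O(t)$. The energy estimate for difference quotients in time then shows that $y=u_t\in L^2(V)$. Hence $\sigma_N(Du)\in H^1(L^2)$, and the state equation yields $y\in\mathcal W$ with
$$y_t+Ly=\partial_tf_0-\beta w_t,\qquad y(0)=P(f(0)-g_0). \tag{3.6}$$

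Test (3.6) with $y$. By (3.5), the term $\beta\langle w_t,y\rangle$ is absorbed by the dissipation $\|\theta Dy\|^2$. We get
$$\|y\|_{L^\infty(H)}+\|\theta Dy\|_Q\le c. \tag{3.7}$$
Apply (2.7) at almost every time with $g=Pf-y-(u\cdot\nabla)u$. Since $\|g\|\le c+c\|u\|_{H^2}^{1/2}$, we obtain
$$\|u\|_{L^\infty(H^2)}+\|G_N(Du)\|_{L^\infty(H^1)}\le c. \tag{3.8}$$

*Step 2: bounds polynomial in $\Lambda$.* Let $\delta=\min\{c_0,c_1,s/2\}/\Lambda$. By Step 1 and (3.1), $B^*w$ and $By$ are bounded in $L^4(V')$. Lemma 3.1, applied backward in time, gives
$$\|w\|_{L^{q(\delta)}(V)}+\|w\|_{C([0,T];H_{\delta/4})}\le c\Lambda^c.$$
As $\mathcal R^s\hookrightarrow C([0,T];H^{s/2})$, bounds of this form also hold for $Pf$ in $C([0,T];H_{\delta/4})$ and for $y(0)$ in $H_{\delta/4}$. Rewrite (3.6) as
$$y_t-\operatorname{div}(ADy)=-(By+\beta L^*w)+(\partial_tf_0+\beta k).$$
Lemma 3.1, with $\delta/4$ in place of $\delta$, gives $\|y\|_{C([0,T];H_{\delta/16})}\le c\Lambda^c$. For $q=q(\delta/16)$ we conclude that $\|g\|_{L^\infty(L^q)}\le c\Lambda^c$. By (2.8),
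$$\|u\|_{L^\infty(W^{2,q})}+\|G_N(Du)\|_{L^\infty(W^{1,q})}\le c\Lambda^c. \tag{3.9}$$
In particular $m<\infty$.

*Step 3: closing the estimate.* Note that $1-2/q=\delta/32$. For $0<\varrho\le\frac12$ we have the inequality of Brezis–Wainger type [6]
$$\|\psi\|_\infty\le c|\log\varrho|^{1/2}\|\psi\|_{H^1}+c\delta^{-1}\varrho^{\delta/32}\|\psi\|_{W^{1,q}}.$$
To see this, extend $\psi$ to a function supported in a fixed ball. Split the integral in $|\psi(x)|\le c\int|\nabla\psi(x')||x-x'|^{-1}dx'$ at $|x-x'|=\varrho$, and apply Hölder's inequality to both parts.

Take $\psi=G_N(Du(t))$, and let $|\log\varrho|$ be a large fixed multiple of $\Lambda\log(2\Lambda)$. Then (3.8) and (3.9) give
$$\Lambda^{1/2}m=\|G_N(Du)\|_{L^\infty(Q)}\le c\big(\Lambda\log(2\Lambda)\big)^{1/2}.$$
Thus $m^2\le c\log\big(2(1+m)^{p-2}\big)$. So $m$ and $\Lambda$ are bounded, and $q-2$ is bounded away from zero. The claim follows from (3.7) and (3.9). $\square$

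**Corollary 3.3.** *Every $f\in\mathcal R^s$ is regular. Every stationary control is regular.*

*Proof.* For the first claim, take $\beta=0$ and $k=0$ in Proposition 3.2 and let $N\to\infty$. For the second claim only the case $F=L^2(Q)$ remains. There $\bar f=-\bar w/\gamma$, and $\bar u=S_N(\bar f)$ for large finite $N$. Apply Proposition 3.2 with $f_0=0$ and $\beta=1/\gamma$. $\square$

### 3.2 Lipschitz estimates and differentiability of the control-to-state mapping

Fix a regular control $\bar f$. For $h\in L^2(Q)$ put
$$v_h=S(\bar f+h)-\bar u,\qquad R_h=\sigma(D\bar u+Dv_h)-\sigma(D\bar u)-\sigma'(D\bar u)Dv_h.$$
The following estimate is the central step, and it does not require $Dv_h$ to be bounded. Its proof applies the relative energy idea of Dafermos [10] to the dissipation potential $W$.

**Proposition 3.4.** *There is $c$, depending on $\bar f$, such that for $\|h\|_Q\le1$,*
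$$\|v_h\|_Y\le c\|h\|_Q,\qquad\|R_h\|_Q\le c\|h\|_Q^2.$$

*Proof.* Let $\|D\bar u\|_{L^\infty(Q)}+1\le N<\infty$, so that $\bar u=S_N(\bar f)$. Put $u=S_N(\bar f+h)$, $v=u-\bar u$, $\theta=\theta_N(|Dv|)$ and $G=G_N(Dv)$. Define
$$\tau=\sigma_N(Du)-\sigma(D\bar u),\qquad R=\tau-\sigma'(D\bar u)Dv,\qquad\Psi=W_N(Du)-W(D\bar u)-\sigma(D\bar u):Dv.$$
Since $D\bar u$ is bounded, $\theta_N(|D\bar u+E|)\simeq\theta_N(|E|)$ for all $E$. Thus (2.1) gives $\sigma_N'(Du)\simeq\theta^2$ and $\Psi\simeq|G|^2$. Moreover,
$$|\sigma_N'(Du)-\sigma'(D\bar u)|\le c\theta|G|,\qquad|R|\le c|G|^2. \tag{3.10}$$
Where $|Dv|\le1$ this follows from $\sigma\in C^2$, and elsewhere it follows from (2.1).

For a suitable pressure $\pi$, the difference satisfies
$$v_t-\operatorname{div}\tau+\nabla\pi=\tilde h:=h-(u\cdot\nabla)v-(v\cdot\nabla)\bar u,$$
and $\|\tilde h\|\le\|h\|+c(1+\|u\|_\infty)\|G\|$.

At almost every time, Lemma 2.2 applies with $A=\sigma_N'(Du)$ and $r_k=(\sigma_N'(Du)-\sigma'(D\bar u))\partial_kD\bar u$. By (3.10) and interpolation,
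$$\|r/\theta\|\le c\|\nabla^2\bar u\|_q\|G\|_{2q/(q-2)}\le\eta\|G\|_{H^1}+c_\eta\|G\|.$$
Choosing $\eta$ small, we obtain
$$\|v\|_{H^2}+\|G\|_{H^1}\le c\big(\|v_t\|+\|\tilde h\|+\|G\|\big). \tag{3.11}$$

Next we have the identity
$$\frac d{dt}\int_\Omega\Psi=-\int_\Omega\operatorname{div}\tau\cdot v_t+\int_\Omega R:D\bar u_t.$$
If $v\in Y\cap H^1(V)$, this is the chain rule together with the symmetry of $\sigma'$. For general $v\in Y$, mollify $v$ in time and keep $\bar u$ fixed. As $N<\infty$, the corresponding fields $\tau$ converge weakly in $L^2(H^1)$, and the fields $R$ converge in $L^2(Q)$. So the integrated identity passes to the limit.

Testing the equation with $v_t$, and using (3.10) and Ladyzhenskaya's inequality, we find
$$\|v_t\|^2+\frac d{dt}\int_\Omega\Psi\le\|\tilde h\|\|v_t\|+c\|\bar u_t\|_V\|G\|\|G\|_{H^1}.$$
By (3.11) and Young's inequality,
$$\frac12\|v_t\|^2+\frac d{dt}\int_\Omega\Psi\le c\|h\|^2+c\big(1+\|u\|_\infty^2+\|\bar u_t\|_V^2\big)\int_\Omega\Psi.$$
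The coefficient in parentheses is bounded in $L^1(0,T)$, by Lemma 2.4 and the regularity of $\bar f$. Also $\Psi=0$ at $t=0$. Gronwall's lemma and (3.11) give
$$\|v\|_Y+\|G\|_{L^\infty(L^2)}+\|G\|_{L^2(H^1)}\le c\|h\|_Q.$$
Hence $\|R\|_Q\le c\|G\|_{L^4(Q)}^2\le c\|h\|_Q^2$. Let $N\to\infty$, using Lemma 2.4 and Fatou's lemma. $\square$

**Corollary 3.5.** *The mapping $S:L^2(Q)\to\mathcal W$ is Fréchet differentiable at every regular control, with*
$$\|v_h-z_h\|_{\mathcal W}\le c\|h\|_Q^2\qquad\text{for }\|h\|_Q\le1.$$
*The derivative $h\mapsto z_h$ is bounded from $L^2(Q)$ to $Y$.*

*Proof.* The function $v_h$ solves (3.2) with the right-hand side
$$h+\operatorname{div}(R_h-v_h\otimes v_h). \tag{3.12}$$
The second term is $O(\|h\|_Q^2)$ in $L^2(V')$ by Proposition 3.4. The last claim follows because $v_{\varepsilon h}/\varepsilon\to z_h$ in $\mathcal W$ and $\|v_{\varepsilon h}/\varepsilon\|_Y\le c\|h\|_Q$. $\square$

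### 3.3 Necessary optimality conditions

**Theorem 3.6.** *Let Assumptions 1–3 hold. Every local minimizer $\bar f$ of $j$ in $F$ is regular and stationary. If $F=L^2(Q)$, then $\bar f=-\bar w/\gamma$.*

*Proof.* If $\bar f$ is regular, Corollary 3.5 gives $j'(\bar f)h=(\bar w,h)_Q+\gamma(\bar f,h)_F$, and (3.4) follows. By Corollary 3.3, it remains to prove regularity when $F=L^2(Q)$.

We use an adapted penalization, cf. [2, 7]. We penalize only the state, because the usual term $\|f-\bar f\|_Q^2$ would bring the unknown regularity of $\bar f$ into the optimality system. Let $\bar f$ minimize $j$ on a closed ball $\mathcal B$ centered at $\bar f$. For $N\in\mathbb N$, Lemma 2.4 provides a minimizer $f_N$ over $\mathcal B$ of
$$j_N(f)=J(S_N(f),f)+\tfrac12\|S_N(f)-\bar u\|_Q^2.$$
Along a subsequence, $f_N\rightharpoonup f^*\in\mathcal B$ and $u_N=S_N(f_N)\to S(f^*)$ in $L^2(Q)$. Then
$$j(f^*)+\tfrac12\|S(f^*)-\bar u\|_Q^2\le\liminf j_N(f_N)\le\limsup j_N(f_N)\le\lim j_N(\bar f)=j(\bar f)\le j(f^*).$$
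So $S(f^*)=\bar u$ and $\|f_N\|_Q\to\|f^*\|_Q=\|\bar f\|_Q$. The control $(f^*+\bar f)/2\in\mathcal B$ also has the state $\bar u$, so strict convexity of the norm forces $f^*=\bar f$. Hence $f_N\to\bar f$ strongly, and $f_N$ is interior to $\mathcal B$ for large $N$.

For finite $N$, the map $S_N$ is Gâteaux differentiable into $L^2(Q)$. Indeed, the difference quotients $z^\varepsilon$ in a direction $h$ are bounded in $\mathcal W$ by the energy estimate. They satisfy
$$z^\varepsilon_t-\operatorname{div}(A^\varepsilon Dz^\varepsilon)+Bz^\varepsilon+\varepsilon(z^\varepsilon\cdot\nabla)z^\varepsilon=h,\qquad A^\varepsilon=\int_0^1\sigma_N'(Du+\lambda\varepsilon Dz^\varepsilon)\,d\lambda.$$
The coefficients $A^\varepsilon$ are bounded and converge in measure to $\sigma_N'(Du)$. Thus $z^\varepsilon$ converges to the solution of (3.2), weakly in $\mathcal W$ and strongly in $L^2(Q)$.

It follows that $f_N=-w_N/\gamma$, where $w_N$ solves (3.3) at $u_N$ with $k=2u_N-u_d-\bar u$. Proposition 3.2 bounds $u_N$ in $L^\infty(W^{2,q})\cap H^1(V)$, with $q>2$ and the bound independent of $N$. The limit $\bar u$ inherits this regularity. $\square$

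## 4 Second-order optimality conditions

For a regular control $\bar f\in F$, define the second variation by
$$\mathcal Q(h)=\gamma\|h\|_F^2+b(z_h),\qquad b(z)=\int_Q|z|^2+\big(2z\otimes z-\sigma''(D\bar u)[Dz,Dz]\big):D\bar w. \tag{4.1}$$
This is the second derivative of the Lagrangian of [26] in the direction $(z_h,h)$.

The form $b$ is well defined on $Y$, since $Dz\in L^4(Q)$ and $D\bar w\in L^2(Q)$. It is also weakly sequentially continuous there. Indeed, if $z_n\rightharpoonup z$ in $Y$, then the quadratic expressions in $z_n$ and $Dz_n$ converge in $L^1(Q)$ and are bounded in $L^2(Q)$. They therefore converge weakly in $L^2(Q)$.

### 4.1 Expansion of the reduced functional

**Proposition 4.1.** *Let $\bar f\in F$ be regular. For $h\in F$ with $\|h\|_Q\to0$,*
$$j(\bar f+h)=j(\bar f)+(\bar w,h)_Q+\gamma(\bar f,h)_F+\tfrac12\mathcal Q(h)+o(\|h\|_Q^2).$$

*Proof.* By (3.12) and the duality between (3.2) and (3.3),
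$$(\bar u-u_d,v_h)_Q=(\bar w,h)_Q+\int_Q(v_h\otimes v_h-R_h):D\bar w.$$
The remainder in the asserted expansion is therefore exactly
$$\tfrac12\|v_h\|_Q^2+\int_Q(v_h\otimes v_h-R_h):D\bar w-\tfrac12b(z_h). \tag{4.2}$$
Let $t_n=\|h_n\|_Q\to0$ with $t_n>0$. It suffices to show that (4.2) is $o(t_n^2)$ along a subsequence.

By Proposition 3.4 and Corollary 3.5, we may assume that $v_{h_n}/t_n$ and $z_{h_n}/t_n$ converge weakly in $Y$ to the same limit $z$. We may also assume that $Dv_{h_n}/t_n\to Dz$ almost everywhere. Taylor's formula gives
$$R_{h_n}/t_n^2\to\tfrac12\sigma''(D\bar u)[Dz,Dz]\qquad\text{a.e. in }Q.$$
By Proposition 3.4 this sequence is bounded in $L^2(Q)$, so it converges weakly there. Thus the first two terms of (4.2), divided by $t_n^2$, tend to $\frac12b(z)$. Since also $b(z_{h_n}/t_n)\to b(z)$, the claim follows. $\square$

### 4.2 Necessity and sufficiency

**Theorem 4.2.** *Let $\Omega\subset\mathbb R^2$ be a bounded $C^2$ domain, and let Assumptions 1–3 hold. Let $u_d\in L^2(Q)$, $\gamma>0$, $\bar f\in F$ and $\bar u=S(\bar f)$.*

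*(i) If $\bar f$ is a local minimizer of $j$ in $F$, then $\bar f$ is regular and stationary, and $\mathcal Q(h)\ge0$ for all $h\in F$.*

*(ii) The following statements are equivalent.*

*(a) The control $\bar f$ is stationary, and $\mathcal Q(h)>0$ for all $h\in F\setminus\{0\}$.*

*(b) There are $\alpha,\rho>0$ such that*
$$J(S(f),f)\ge J(\bar u,\bar f)+\alpha\|f-\bar f\|_F^2 \tag{4.3}$$
*for all $f\in F$ with $\|f-\bar f\|_F\le\rho$.*

*(c) There are $\alpha,\rho>0$ such that (4.3) holds for all $f\in F$ with $\|S(f)-\bar u\|_Q\le\rho$.*

*Proof.* Part (i) follows from Theorem 3.6 and Proposition 4.1. The same two results show that (b) implies stationarity and $\mathcal Q(h)\ge2\alpha\|h\|_F^2$. Hence (b) implies (a).

Assume (a). Then $\bar f$ is regular by Corollary 3.3. We show that $\mathcal Q$ is coercive by the usual argument for Legendre forms [4]. Otherwise there are $h_n\rightharpoonup h$ in $F$ with $\|h_n\|_F=1$ and $\mathcal Q(h_n)\to0$. Weak continuity of $b$ gives $b(z_h)=-\gamma$. Thus $h\ne0$ and $\mathcal Q(h)=\gamma(\|h\|_F^2-1)\le0$, a contradiction. Coercivity and Proposition 4.1 give (b).

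Statement (c) implies (b) because $S:F\to L^2(Q)$ is continuous.

Finally, assume (b) and suppose that (c) fails. Then there are $f_n\in F$ with
$$S(f_n)\to\bar u\ \text{ in }L^2(Q),\qquad j(f_n)<j(\bar f)+\tfrac1n\|f_n-\bar f\|_F^2.$$
As $\gamma>0$, the sequence $(f_n)$ is bounded and $\limsup\|f_n\|_F\le\|\bar f\|_F$. Pass to a subsequence with $f_n\rightharpoonup f^*$. Lemma 2.4 gives $S(f^*)=\bar u$, so $Pf^*=P\bar f$. Hence $(\bar w,f^*-\bar f)_Q=0$, and (3.4) yields $(\bar f,f^*)_F=\|\bar f\|_F^2$. Consequently
$$\limsup\|f_n-\bar f\|_F^2=\limsup\|f_n\|_F^2-\|\bar f\|_F^2\le0.$$
So $f_n\to\bar f$ in $F$, which contradicts (b) for large $n$. $\square$

For semilinear parabolic equations, optimality in neighborhoods of the state, as in (c), is studied in [8].

## 5 Concluding remarks

Theorem 4.2 uses differentiability of $S$ only at the reference control. The absence of control constraints enters through Proposition 3.2, which needs the relation $\bar f=-\bar w/\gamma$ when $F=L^2(Q)$. We make no claim about constrained minimizers or about $p<2$.

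Every local minimizer satisfies condition (a) after an arbitrarily small change of the data. Replace $u_d$ by $(1-\lambda)u_d+\lambda\bar u$ and $\gamma$ by $(1-\lambda)\gamma$, where $0<\lambda<1$. The adjoint state becomes $(1-\lambda)\bar w$, so $\bar f$ remains stationary. The second variation becomes $(1-\lambda)\mathcal Q(h)+\lambda\|z_h\|_Q^2$, which is positive for $h\neq0$.

### 5.1 The setting of Wachsmuth and Roubíček

The hypotheses of [26] imply ours. Their stress satisfies Assumption 1, and their control space $F^s$ embeds in $\mathcal R^s$. Their initial value is $u(0)$, where $u$ is an unforced flow on an earlier time interval. By Kaplický's theorem, as stated in [26, Theorem 2.2], this flow has $u_t\in L^2(V)$, and $\nabla u$ is bounded near $t=0$. There $y=u_t$ solves $y_t+Ly=0$. Apply Lemma 3.1 starting from a time at which $y\in V$. It gives $y(0)\in H_\delta$ for some $\delta>0$, so Assumption 2 holds with $g_0=-y(0)$.

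### 5.2 Three space dimensions

In three dimensions we do not prove that minimizers are regular, and the result is conditional. Let $\Omega\subset\mathbb R^3$ be a bounded $C^2$ domain, $u_0\in H$ and $F=L^2(Q)$. Let Assumption 1 hold on $\mathbb R^{3\times3}_{\rm sym}$ with $p\ge11/5$, and put $V_p=V\cap W^{1,p}$. Every control has a weak solution $u\in L^p(V_p)$ with $u_t\in L^{p'}(V_p')$, see [20]. We do not need its uniqueness.

**Proposition 5.1.** *In this setting, let $\bar u$ be a weak solution for $\bar f$. Assume that $\nabla\bar u,\nabla\bar w\in L^\infty(Q)$ and $\gamma\bar f+\bar w=0$. Then $\mathcal Q(h)>0$ for all $h\ne0$ if and only if there are $\alpha,\rho>0$ such that*
$$J(u,f)\ge J(\bar u,\bar f)+\alpha\|f-\bar f\|_Q^2$$
*whenever $\|f-\bar f\|_Q\le\rho$ and $u$ is a weak solution for $f$.*

*Proof.* The form $b$ is now continuous on $L^2(V)$. The map $h\mapsto z_h$ is compact from $L^2(Q)$ into $L^2(V)$, by the energy equality and the compactness of $\mathcal W\hookrightarrow L^2(Q)$. The argument for the equivalence of (a) and (b) therefore applies once the expansion is proved. Formula (4.2) remains valid because $\bar w\in L^p(V_p)$ and $\bar w_t\in L^{p'}(V_p')$.

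Let $t_n=\|h_n\|_Q\to0$ and $h_n/t_n\rightharpoonup h$. Let $\bar u+v_n$ be any weak solution for $\bar f+h_n$. Put $A=\sigma'(D\bar u)$, $\tau_n=\sigma(D\bar u+Dv_n)-\sigma(D\bar u)$ and $R_n=\tau_n-ADv_n$. As in (3.10),
$$|Dv_n|^2+|R_n|\le c\,\tau_n:Dv_n. \tag{5.1}$$
The energy equality for the difference reads
$$\tfrac12\|v_n(t)\|^2+\int_0^t\!\!\int_\Omega\tau_n:Dv_n=\int_0^t\!\!\int_\Omega h_n\cdot v_n-(v_n\otimes v_n):D\bar u. \tag{5.2}$$
It bounds $z_n=v_n/t_n$ in $L^\infty(H)\cap L^2(V)$ and $R_n/t_n^2$ in $L^1(Q)$. The equation then bounds $\partial_tz_n$ in $L^1((V\cap H^3)')$. By the Aubin–Lions lemma and passage to the limit in the equation, $z_n\to z=z_h$ strongly in $L^2(Q)$ and weakly in $L^2(V)$. Also $z_n(T)\rightharpoonup z(T)$ in $H$.

Comparing (5.2) with the energy equality for $z$, we obtain
$$\limsup t_n^{-2}\int_Q\tau_n:Dv_n\le\int_QADz:Dz. \tag{5.3}$$
Let $E_n=\{|Dv_n|\le t_n^{1/2}\}$. Then $|Q\setminus E_n|\le ct_n$, so $1_{E_n}Dz_n\rightharpoonup Dz$ in $L^2(Q)$. On $E_n$ we have $\tau_n:Dv_n=(1+o(1))ADv_n:Dv_n$ uniformly. Thus (5.3) and weak lower semicontinuity imply
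$$1_{E_n}Dz_n\to Dz\ \text{ in }L^2(Q),\qquad t_n^{-2}\int_{Q\setminus E_n}\tau_n:Dv_n\to0.$$
Taylor's formula on $E_n$ and (5.1) on its complement give $R_n/t_n^2\to\frac12\sigma''(D\bar u)[Dz,Dz]$ in $L^1(Q)$. Since $D\bar w$ is bounded, (4.2) is $o(t_n^2)$. $\square$

## References

[1] N. Arada. Optimal control of evolutionary quasi-Newtonian fluids. *SIAM J. Control Optim.*, 52(5):3401–3436, 2014.

[2] V. Barbu. *Optimal Control of Variational Inequalities.* Pitman, 1984.

[3] H. Beirão da Veiga, P. Kaplický, and M. Růžička. Boundary regularity of shear thickening flows. *J. Math. Fluid Mech.*, 13:387–404, 2011.

[4] J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems.* Springer, 2000.

[5] H. Brezis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland, 1973.

[6] H. Brezis and S. Wainger. A note on limiting cases of Sobolev embeddings and convolution inequalities. *Comm. Partial Differential Equations*, 5:773–789, 1980.

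[7] E. Casas, L. A. Fernández, and J. Yong. Optimal control of quasilinear parabolic equations. *Proc. Roy. Soc. Edinburgh Sect. A*, 125:545–565, 1995.

[8] E. Casas and F. Tröltzsch. Second-order optimality conditions for weak and strong local solutions of parabolic optimal control problems. *Vietnam J. Math.*, 44:181–202, 2016.

[9] C. Clason, V. H. Nhu, and A. Rösch. No-gap second-order optimality conditions for optimal control of a non-smooth quasilinear elliptic equation. arXiv:2003.11478.

[10] C. M. Dafermos. The second law of thermodynamics and stability. *Arch. Rational Mech. Anal.*, 70:167–179, 1979.

[11] L. de Simon. Un'applicazione della teoria degli integrali singolari allo studio delle equazioni differenziali lineari astratte del primo ordine. *Rend. Sem. Mat. Univ. Padova*, 34:205–223, 1964.

[12] L. Diening, M. Růžička, and K. Schumacher. A decomposition technique for John domains. *Ann. Acad. Sci. Fenn. Math.*, 35:87–114, 2010.

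[13] H. Fujita and H. Morimoto. On fractional powers of the Stokes operator. *Proc. Japan Acad.*, 46:1141–1143, 1970.

[14] G. P. Galdi. *An Introduction to the Mathematical Theory of the Navier–Stokes Equations: Steady-State Problems.* Second edition. Springer, 2011.

[15] K. Gröger. A $W^{1,p}$-estimate for solutions to mixed boundary value problems for second order elliptic differential equations. *Math. Ann.*, 283:679–687, 1989.

[16] P. Kaplický. Regularity of flows of a non-Newtonian fluid subject to Dirichlet boundary conditions. *Z. Anal. Anwend.*, 24(3):467–486, 2005.

[17] P. Kaplický, J. Málek, and J. Stará. $C^{1,\alpha}$-solutions to a class of nonlinear fluids in two dimensions – stationary Dirichlet problem. *Zap. Nauchn. Sem. POMI*, 259:89–121, 1999.

[18] P. Kaplický, J. Málek, and J. Stará. Global-in-time Hölder continuity of the velocity gradients for fluids with shear-dependent viscosities. *Nonlinear Differ. Equ. Appl.*, 9:175–195, 2002.

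[19] A. Koshelev. *Regularity Problem for Quasilinear Elliptic and Parabolic Systems.* Lecture Notes in Mathematics 1614. Springer, 1995.

[20] J.-L. Lions. *Quelques méthodes de résolution des problèmes aux limites non linéaires.* Dunod, 1969.

[21] J. Nečas and V. Šverák. On regularity of solutions of nonlinear parabolic systems. *Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4)*, 18:1–11, 1991.

[22] T. Slawig. Distributed control for a class of non-Newtonian fluids. *J. Differential Equations*, 219:116–143, 2005.

[23] J. Sokołowski and J. Stebel. Shape sensitivity analysis of time-dependent flows of incompressible non-Newtonian fluids. arXiv:1109.3217.

[24] J. Tichý. Regularity of planar flows for shear-thickening fluids under perfect slip boundary conditions. *Electron. J. Differential Equations*, 2014(70):1–20, 2014.

[25] F. Tröltzsch and D. Wachsmuth. Second-order sufficient optimality conditions for the optimal control of Navier–Stokes equations. *ESAIM: COCV*, 12:93–119, 2006.

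[26] D. Wachsmuth and T. Roubíček. Optimal control of planar flow of incompressible non-Newtonian fluids. *Z. Anal. Anwend.*, 29:351–376, 2010. Statements are cited from Preprint 11-2008, Institut für Mathematik, TU Berlin.
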